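\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\ex}{ex}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Hy}{\mathbb{H}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Asymptotic regularity results for the composition of finitely many mappings in CAT$(-1)$ spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\rule[8 true pt]{\linewidth}{.5 true pt}
\noindent{\footnotesize {\em Abstract:} Let $S$ be a composition of finitely many firmly nonexpansive self-mappings of a complete CAT$(-1)$ space. Without assuming that any fixed point exists, we prove that the steps $d(x_n,x_{n+1})$ of an orbit of $S$ tend to the minimal displacement of $S$, unless the orbit converges to a cycle of period two. Such cycles do not occur on Hadamard manifolds of curvature at most $-1$ or in the Hilbert ball. If $S$ has a fixed point, or if each factor has one, we obtain a rate for $d(x_n,x_{n+2})\to0$ whose dependence on the accuracy is optimal up to a logarithm. We also show that a finite-dimensional symmetric Hadamard manifold is Euclidean or of rank one if and only if all compositions of its asymptotically regular firmly nonexpansive self-mappings are asymptotically regular.}

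\noindent\rule[0 true pt]{\linewidth}{.5 true pt}

\section{Introduction}

The method of cyclic projections and the cyclic proximal point algorithm with constant step are both instances of the iteration
\begin{equation}\label{it}
x_{n+1}:=Sx_n,\qquad S:=T_N\circ\cdots\circ T_1,
\end{equation}
where $T_1,\dots,T_N$ are firmly nonexpansive. In a Hilbert space this iteration is well understood even in the inconsistent case, when the mappings have no common fixed point. The composition is averaged, and so, by Baillon, Bruck and Reich \cite{BBR},
\begin{equation}\label{RS}
\lim_{n\to\infty}d(x_n,x_{n+1})=\inf_x d(x,Sx).
\end{equation}
Bauschke \cite{Bau} proved that this number is zero for projections, which settled the zero displacement conjecture. By \cite{BMMW}, it is zero whenever each $T_i$ is asymptotically regular. Rates for these results are due to Kohlenbach \cite{Koh} and Sipo\c{s} \cite{Sip}.

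In CAT$(0)$ spaces, \eqref{RS} holds for one firmly nonexpansive mapping \cite{ALL}, as Reich and Shafrir \cite{RS} had shown in Banach spaces and in the Hilbert ball. Compositions are asymptotically regular when the factors have a common fixed point \cite{ALN,BLL}. For $N=2$, Ariza-Ruiz, L\'opez-Acedo and Nicolae \cite{ALN} showed that a fixed point of $S$ suffices, and Kohlenbach, L\'opez-Acedo and Nicolae \cite{KLN} extracted an exponential rate from that proof. For $N\ge3$ the situation changes. Lytchak and Petrunin \cite{LP} found three segments in a product of two trees for which the composition $S$ of the projections is not asymptotically regular, although $S^2$ is. In a second example of theirs no power of $S$ is asymptotically regular.

We show that a negative upper curvature bound restores the Hilbert space results for every $N$, with a single kind of exception. Section \ref{sec-three} contains the tool that replaces averagedness in CAT$(-1)$ spaces. It is an inequality for triples of points: if $S$ moves a vertex of a triangle and almost preserves its perimeter, then the triangle is almost degenerate.

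In Section \ref{sec-ar} we deduce that in a complete CAT$(-1)$ space every orbit \eqref{it} either satisfies \eqref{RS} or converges strongly to a cycle of period two. No fixed points are assumed, and the orbit may be unbounded. We characterize the complete CAT$(-1)$ spaces in which the second alternative can occur. It does not occur on Hadamard manifolds of curvature at most $-1$ or in the Hilbert ball, so \eqref{RS} and the theorems of \cite{Bau,BMMW} hold there unchanged. For the distances $d(x_n,x_{n+2})$ we can treat any product of a Hilbert space and finitely many CAT$(-1)$ spaces, which accounts for the period two in the first example of \cite{LP}.

Section \ref{sec-rate} gives an explicit rate for $d(x_n,x_{n+2})\to0$ in CAT$(-1)$ spaces. It has order $\eps^{-2}\log(1/\eps)$ if $S$ has a fixed point, and also if each $T_i$ has a fixed point of its own. Order $\eps^{-2}$ is necessary already in the hyperbolic plane $\Hy^2$. We do not know whether the logarithm can be removed.

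In Section \ref{sec-sym} we construct three asymptotically regular firmly nonexpansive mappings on $\Hy^2\times\R$ whose composition is not asymptotically regular. The construction shows that, among finite-dimensional symmetric Hadamard manifolds, the theorem of \cite{BMMW} holds precisely in the Euclidean spaces and in the spaces of rank one.

\section{Preliminaries}

\subsection{CAT$(0)$ and CAT$(-1)$ spaces}

We refer to \cite{BH,Bac} for the definitions. Every CAT$(-1)$ space is CAT$(0)$. Examples of CAT$(-1)$ spaces are $\R$-trees, Hadamard manifolds of sectional curvature at most $-1$, and the Hilbert ball \cite{GR}. Any other negative curvature bound reduces to $-1$ by rescaling. Products carry the $\ell^2$-metric.

In a CAT$(0)$ space any four points satisfy
\begin{equation}\label{quad}
d(x,y)^2+d(u,v)^2\le d(x,v)^2+d(y,u)^2+2d(x,u)d(y,v).
\end{equation}
Moreover, if $m$ is the midpoint of $x$ and $y$, then for every $z$,
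\begin{equation}\label{CN}
d(z,m)^2\le \tfrac12d(z,x)^2+\tfrac12d(z,y)^2-\tfrac14d(x,y)^2 .
\end{equation}
In a CAT$(-1)$ space, comparison with the median of a hyperbolic triangle gives
\begin{equation}\label{HCN}
\cosh d(z,m)\,\cosh\frac{d(x,y)}2\le\frac{\cosh d(z,x)+\cosh d(z,y)}2 .
\end{equation}

We use two quantities derived from the quasilinearization of Berg and Nikolaev \cite{BN}:
\begin{align*}
\omega(x,y;x',y')&:=d(x,y)^2+d(x',y')^2+d(x,x')^2+d(y,y')^2\\
&\qquad-d(x,y')^2-d(y,x')^2,\\
g(x,y,y')&:=\tfrac12\left(d(x,y')^2-d(x,y)^2-d(y,y')^2\right).
\end{align*}
In a Hilbert space they equal $\|(x-y)-(x'-y')\|^2$ and $\langle y-x,y'-y\rangle$. The triangle inequality gives $|g(x,y,y')|\le d(x,y)d(y,y')$. Writing $\omega=\omega(x,y;x',y')$, we have the identity
\begin{equation}\label{gsum}
g(x,y,y')+g(y,x,x')=\tfrac12\left(d(x',y')^2-d(x,y)^2-\omega\right).
\end{equation}
In a CAT$(0)$ space, \eqref{quad} yields
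\begin{gather}
\omega\ge\left(d(x,x')-d(y,y')\right)^2,\qquad \omega\ge\left(d(x,y)-d(x',y')\right)^2,\label{omega}\\
g(x,y,y')-g(z,y,y')\le d(x,z)\,d(y,y').\label{gLip}
\end{gather}

Part (ii) of the next lemma is a form of the usual local-to-global principle for hyperbolic spaces (see, e.g., \cite{Del}).

\begin{lemma}\label{lem-chain}
Let $A,B>0$ and $l\ge2$. Let $y_0,\dots,y_l\in X$ satisfy $d(y_i,y_{i+1})\le A$ for $i<l$ and $d(y_i,y_{i+2})\ge B$ for $i<l-1$.
\begin{itemize}
\item[(i)] If $X$ is CAT$(0)$ and $l=4$, then $d(y_0,y_4)\ge B^2/A-2A$.
\item[(ii)] If $X$ is CAT$(-1)$ and $B>A+3$, then $d(y_0,y_l)\ge l(B-A-3)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By \eqref{quad},
\[2B^2\le d(y_0,y_2)^2+d(y_1,y_3)^2\le 2A^2+2A\,d(y_0,y_3)\le 4A^2+2A\,d(y_0,y_4).\]

(ii) Since $\log4<3/2$, inequality \eqref{HCN} implies
\[d(z,m)\le\max\{d(z,x),d(z,y)\}-\tfrac12d(x,y)+\tfrac32 .\]
Apply this to the midpoint of $y_i$ and $y_{i+2}$, with $z=y_0$ and with $z=y_{i+1}$, and add. With $f_i:=d(y_0,y_i)$ and $c:=B-A-3>0$ we get $\max\{f_i,f_{i+2}\}\ge f_{i+1}+c$. As $f_0=0$ and $f_1\ge B-A\ge c$, induction gives $f_{i+1}\ge f_i+c$ for all $i<l$.
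\end{proof}

\subsection{Firmly nonexpansive mappings}

\begin{definition}
Let $X$ be a CAT$(0)$ space. A mapping $T:X\to X$ is \emph{firmly nonexpansive} if for all $x,y\in X$ and $\lambda\in[0,1]$,
\[d(Tx,Ty)\le d\left((1-\lambda)x+\lambda Tx,(1-\lambda)y+\lambda Ty\right).\]
It has \emph{property $(P_2)$} if for all $x,y\in X$,
\begin{equation}\label{P2}
\omega(x,y;Tx,Ty)\le d(x,y)^2-d(Tx,Ty)^2 .
\end{equation}
\end{definition}

Inequality \eqref{P2} is a rearrangement of the definition in \cite{ALN,KLN}. It holds for every firmly nonexpansive mapping \cite{ALN}, and by \eqref{omega} it implies nonexpansivity. In a complete CAT$(0)$ space, the resolvent $x\mapsto\argmin_z\left(f(z)+\frac12d(x,z)^2\right)$ of a proper, convex and lower semicontinuous function $f$ is firmly nonexpansive \cite{ALL}. This includes the metric projections onto nonempty closed convex sets.

A mapping $T$ is \emph{asymptotically regular} if $d(T^nx,T^{n+1}x)\to0$ for every $x$. If $T$ has property $(P_2)$ and $Tp=p$, then \eqref{omega} gives
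\begin{equation}\label{P1}
d(Tx,p)^2+d(x,Tx)^2\le d(x,p)^2,
\end{equation}
so $T$ is asymptotically regular. For a nonexpansive $T$, the \emph{escape rate} and the \emph{minimal displacement} are
\[\tau(T):=\lim_{k\to\infty}\frac{d(x,T^kx)}k,\qquad \mu(T):=\inf_{x\in X}d(x,Tx).\]
The limit exists by subadditivity and does not depend on $x$, and $\tau(T)\le\mu(T)$.

From now on, $S$ and $(x_n)$ are given by \eqref{it}, and
\[r_k(n):=d(x_n,x_{n+k}),\qquad \rho_k:=\lim_{n\to\infty}r_k(n).\]
Note that $r_k(n)$ is nonincreasing in $n$ and that $r_{kl}(n)\le l\,r_k(n)$. In Hilbert spaces, the last assertion of the following lemma is due to Bauschke and Moursi \cite{BM}.

\begin{lemma}\label{lem-growth}
Let $X$ be a CAT$(0)$ space and let $T_1,\dots,T_N:X\to X$ have property $(P_2)$. Let $q_1,\dots,q_N\in X$ satisfy $d(x_0,q_i)\le D$ and $\sum_i d(q_i,T_iq_i)\le\delta$. Then for all $k\in\N$,
\[d(x_0,x_k)\le k\delta+(D+2\delta)\sqrt{kN}.\]
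In particular, $\tau(S)\le\mu(T_1)+\dots+\mu(T_N)$.
\end{lemma}

\begin{proof}
Fix $i$ and $x\in X$. Put $T:=T_i$, $q:=q_i$, $\delta_i:=d(q,Tq)$ and $a:=d(x,Tx)$. By \eqref{omega} and \eqref{P2}, $d(Tx,Tq)^2\le d(x,q)^2-(a-\delta_i)^2$. Hence
\[d(Tx,q)^2-d(x,q)^2\le-(a-\delta_i)^2+2\delta_i\left(d(x,x_0)+D\right)+\delta_i^2 .\]
By \eqref{quad},
\[d(Tx,x_0)^2-d(x,x_0)^2\le d(Tx,q)^2-d(x,q)^2+2aD .\]
Since $2aD-(a-\delta_i)^2\le D^2+2\delta_iD$, we obtain, with $c:=D+2\delta$,
\[d(Tx,x_0)^2\le\left(d(x,x_0)+\delta_i\right)^2+c^2 .\]
Thus, for $\alpha,l\ge0$, the bound $d(x,x_0)\le\alpha+c\sqrt l$ implies $d(Tx,x_0)\le\alpha+\delta_i+c\sqrt{l+1}$. Applying this $kN$ times proves the estimate. It shows that $\tau(S)\le\delta$, and the points $q_i$ can be chosen arbitrarily.
\end{proof}

\section{A three-point inequality}\label{sec-three}

We first show that in negative curvature a quadrilateral with small $\omega$ is almost degenerate.

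\begin{lemma}\label{lem-thin}
Let $x,y,x',y'$ be points of a CAT$(-1)$ space, and put $u:=d(x,y)$ and $v:=d(y,y')$. Then
\[u^2v^2-g(x,y,y')^2\le\left(8+2(u+v)^2\right)\omega(x,y;x',y').\]
\end{lemma}

\begin{proof}
Let $L(r):=\log\cosh r$, and define the increasing function $\chi$ on $[0,\infty)$ by $\chi(L(r))=r^2$. For $r>0$ we have $\chi'(L(r))=2r\coth r$. Since $r\le\sinh r$,
\[\chi''(L(r))=\frac{2\cosh r\,(\sinh r\cosh r-r)}{\sinh^3r}\ge\frac{2\cosh r}{1+\cosh r}\ge1 .\]
Therefore, for all $c,\alpha,\beta\ge0$,
\begin{equation}\label{chi}
\chi(c+\alpha)\le\chi(c+\alpha+\beta)+\chi(c)-\chi(c+\beta)-\alpha\beta .
\end{equation}
Put $s:=(u+v)/2$, $t:=|u-v|/2$ and $p:=d(x,y')/2$, so that $t\le p\le s$. Take
\[c:=L(t),\qquad\alpha:=L(s)-L(p),\qquad\beta:=L(p)-L(t).\]
Let $m$ be the midpoint of $x$ and $y'$. By \eqref{HCN}, $\cosh d(y,m)\cosh p\le\cosh s\cosh t$, that is, $L(d(y,m))\le c+\alpha$. So \eqref{chi} gives
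\[d(y,m)^2\le\tfrac12u^2+\tfrac12v^2-p^2-\alpha\beta .\]
By \eqref{CN}, $d(x',m)^2\le\frac12d(x,x')^2+\frac12d(x',y')^2-p^2$. Inserting both bounds into $d(y,x')^2\le2d(y,m)^2+2d(x',m)^2$, we get $\omega(x,y;x',y')\ge2\alpha\beta$.

For $0\le r\le s$ we have $L'(r)=\tanh r\ge r/\sqrt{1+s^2}$. With $g:=g(x,y,y')$, it follows that
\[\alpha\ge\frac{s^2-p^2}{2\sqrt{1+s^2}}=\frac{uv-g}{4\sqrt{1+s^2}},\qquad
\beta\ge\frac{p^2-t^2}{2\sqrt{1+s^2}}=\frac{uv+g}{4\sqrt{1+s^2}} .\]
Since $8(1+s^2)=8+2(u+v)^2$, this proves the lemma.
\end{proof}

For a triple $\mathbf z=(z_1,z_2,z_3)$ with sides $d_{ij}:=d(z_i,z_j)$, define its \emph{perimeter} and its \emph{excess} by
\[\per\mathbf z:=d_{12}+d_{13}+d_{23},\qquad
\ex\mathbf z:=\per\mathbf z-2\max_{i,j}d_{ij}.\]
The excess is the smallest of the three numbers $d_{ij}+d_{jk}-d_{ik}$ with $\{i,j,k\}=\{1,2,3\}$. It is at most the shortest side, and it vanishes exactly when one of the points lies between the other two.

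\begin{lemma}\label{lem-six}
Let $R\ge1$, and let $\mathbf z$ be a triple of distinct points of a CAT$(-1)$ space with all sides at most $R$. Let $z_1',z_2',z_3'$ be arbitrary points. Put $\omega_{ij}:=\omega(z_i,z_j;z_i',z_j')$ and $t:=\min\{1,d(z_1,z_1')/R\}$. Then
\begin{equation}\label{six}
t^2\ex\mathbf z\le32\sum_{i<j}\frac{\omega_{ij}}{d_{ij}} .
\end{equation}
Consequently, even if the points of $\mathbf z$ are not distinct,
\begin{equation}\label{six2}
(t\ex\mathbf z)^2\le32\sum_{i<j}\omega_{ij}.
\end{equation}
\end{lemma}

\begin{proof}
Put $e:=\ex\mathbf z$, $a_j:=d(z_j,z_j')$ and $g_{ij}:=g(z_i,z_j,z_j')$. Suppose that \eqref{six} fails. Then $t,e>0$. For $i\ne j$ we have $e\le d_{ij}$, so
\begin{equation}\label{small}
\omega_{ij}<\frac{t^2d_{ij}^2}{32},\qquad\sqrt{\omega_{ij}}<\frac{t\,d_{ij}}5 .
\end{equation}
Since $a_1\ge tR$, it follows from \eqref{omega} that $a_j\ge4tR/5$ for all $j$. The function $a\mapsto(8+2(R+a)^2)/a^2$ is decreasing, and its value at $4tR/5$ is at most $25/t^2$. So Lemma \ref{lem-thin} gives $d_{ij}^2-g_{ij}^2/a_j^2\le25\omega_{ij}/t^2$, whence
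\begin{equation}\label{align}
d_{ij}-\frac{|g_{ij}|}{a_j}\le\frac{25\,\omega_{ij}}{t^2d_{ij}}<\frac{25}{32}\,e .
\end{equation}
In particular, $|g_{ij}|>\frac7{32}d_{ij}a_j\ge\frac7{40}tR\,d_{ij}$, and the same bound holds for $|g_{ji}|$. On the other hand, by \eqref{gsum}, \eqref{omega} and \eqref{small},
\[|g_{ij}+g_{ji}|\le d_{ij}\sqrt{\omega_{ij}}+\omega_{ij}<\left(\tfrac15+\tfrac1{32}\right)tR\,d_{ij}<\tfrac{14}{40}\,tR\,d_{ij}.\]
Hence $g_{ij}$ and $g_{ji}$ have opposite signs.

Orient the side $\{i,j\}$ from $i$ to $j$ if $g_{ij}>0$. Every orientation of a triangle contains a directed path $i\to j\to k$, and then $g_{ij}>0>g_{kj}$. By \eqref{gLip},
\[\frac{|g_{ij}|}{a_j}+\frac{|g_{kj}|}{a_j}\le d_{ik}.\]
Together with \eqref{align} this yields
\[e\le d_{ij}+d_{kj}-d_{ik}\le\frac{25}{t^2}\left(\frac{\omega_{ij}}{d_{ij}}+\frac{\omega_{kj}}{d_{kj}}\right)<\frac{25}{32}\,e,\]
a contradiction. Inequality \eqref{six2} follows on multiplying \eqref{six} by $e\le\min_{i\neq j} d_{ij}$. It is trivial if two points coincide, because then $e=0$.
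\end{proof}

\begin{theorem}\label{thm-three}
Let $X$ be a CAT$(-1)$ space, let $T_1,\dots,T_N:X\to X$ have property $(P_2)$, and let $R\ge1$. For every triple $\mathbf z$ with all sides at most $R$,
\[\min\left\{1,\frac{d(z_1,Sz_1)}R\right\}^2\ex\mathbf z\le65N\left(\per\mathbf z-\per S\mathbf z\right),\]
where $S$ is applied to each of the three points.
\end{theorem}

\begin{proof}
Let $\mathbf z^0:=\mathbf z$ and $\mathbf z^i:=T_i\mathbf z^{i-1}$. The sides of these triples are at most $R$. Put
\[\Lambda_i:=\per\mathbf z^{i-1}-\per\mathbf z^i,\quad\Lambda:=\sum_{i=1}^N\Lambda_i,\quad t_i:=\min\left\{1,\frac{d(z_1^{i-1},z_1^i)}R\right\}.\]
If $T_i$ maps a side of length $\ell>0$ to one of length $\ell'$, then by \eqref{P2} the corresponding term of \eqref{six} is at most $(\ell^2-\ell'^2)/\ell\le2(\ell-\ell')$. Hence $t_i^2\ex\mathbf z^{i-1}\le64\Lambda_i$, which is also true if two points coincide. The longest side does not increase, so $\ex\mathbf z^{i-1}\ge\ex\mathbf z-\Lambda$.

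The number $t:=\min\{1,d(z_1,Sz_1)/R\}$ satisfies $t\le\sum_it_i$, and so $t^2\le N\sum_it_i^2$. If $\ex\mathbf z\le\Lambda$, there is nothing to prove. Otherwise
\[t^2(\ex\mathbf z-\Lambda)\le N\sum_{i=1}^Nt_i^2\ex\mathbf z^{i-1}\le64N\Lambda ,\]
and the claim follows because $t\le1$.
\end{proof}

\section{Asymptotic regularity}\label{sec-ar}

As in \cite{RS,ALN}, we compare the limits $\rho_k$ for different $k$. Here the equality $\rho_2=2\rho_1$ may fail, but it is the only doubling relation that can.

\begin{theorem}\label{thm-square}
Let $X$ be the product of a (possibly trivial) Hilbert space and finitely many CAT$(-1)$ spaces, and let $T_1,\dots,T_N:X\to X$ have property $(P_2)$. Then for every $x_0\in X$,
\[\lim_{n\to\infty}d(x_n,x_{n+2})=2\tau(S).\]
In particular, $S^2$ is asymptotically regular if $S$ has a fixed point or if every $T_i$ is asymptotically regular.
\end{theorem}

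\begin{proof}
Put $x_{n,0}:=x_n$ and $x_{n,i}:=T_ix_{n,i-1}$. For fixed $k$, \eqref{P2} gives
\[\sum_{i=1}^N\omega(x_{n,i-1},x_{n+k,i-1};x_{n,i},x_{n+k,i})\le r_k(n)^2-r_k(n+1)^2\to0 .\]
The quantity $\omega$ is the sum of the corresponding nonnegative quantities $\omega_Y$ in the factors $Y$ of $X$. So for every factor $Y$ and all $i,k$,
\begin{equation}\label{omegaY}
\omega_Y(x_{n,i-1},x_{n+k,i-1};x_{n,i},x_{n+k,i})\to0 .
\end{equation}
Let $d_Y$ be the distance between $Y$-coordinates, and let $r_k^Y(n):=d_Y(x_n,x_{n+k})$. By \eqref{omega} and \eqref{omegaY},
\begin{equation}\label{slow}
d_Y(x_{n,i},x_{n+k,i})-r_k^Y(n)\to0\qquad(0\le i\le N).
\end{equation}
Choose a subsequence of indices $n$ along which $r_k^Y(n)$ converges, for all $k$ and $Y$, to some $\rho_k^Y$. All limits below are taken along this subsequence. By \eqref{slow} with $i=N$, we also have $r_k^Y(n+m)\to\rho_k^Y$ for every fixed $m$. We claim that
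\begin{equation}\label{doubling}
\rho^Y_{2^j}=2^{j-1}\rho_2^Y\qquad(j\ge1).
\end{equation}

If $Y$ is the Hilbert factor, \eqref{omegaY} with $k=1$ shows that the second differences of the $Y$-coordinates of $(x_n)$ tend to zero. Hence $\rho_k^Y=k\rho_1^Y$ for all $k$.

Let $Y$ be CAT$(-1)$. If $\rho_2^Y=0$, then \eqref{doubling} follows from the triangle inequality. Suppose that $\rho_2^Y>0$, so that $\rho_1^Y>0$. For each $n$ choose $i$ with $d_Y(x_{n,i-1},x_{n,i})\ge r_1^Y(n)/N$. Fix $k$, and apply \eqref{six2}, with $R:=\max\{1,2kr_1(0)\}$, to the $Y$-coordinates of the triple
\[(x_{n,i-1},\,x_{n+k,i-1},\,x_{n+2k,i-1})\]
and of its image under $T_i$. By \eqref{omegaY}, the excess in $Y$ tends to zero. By \eqref{slow}, the sides tend to $\rho_k^Y,\rho_k^Y,\rho_{2k}^Y$. Therefore
\[\rho_{2k}^Y\in\{0,2\rho_k^Y\}\qquad(k\ge1).\]
In particular, $\rho_2^Y=2\rho_1^Y$. If $\rho_{2k}^Y=2\rho_k^Y>0$, then Lemma \ref{lem-chain}(i) gives $\rho_{4k}^Y\ge2\rho_k^Y>0$ in the limit, so $\rho_{4k}^Y=2\rho_{2k}^Y$. This proves \eqref{doubling} by induction.

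Summing squares over the factors, we get $2^{j-1}\rho_2=\rho_{2^j}\le d(x_0,x_{2^j})$ for all $j\geq1$. Hence $\rho_2\le2\tau(S)$. Conversely, $2\tau(S)=\tau(S^2)\le\mu(S^2)\le\rho_2$. Finally, $\tau(S)=0$ if $S$ has a fixed point and, by Lemma \ref{lem-growth}, if every $T_i$ is asymptotically regular.
\end{proof}

\begin{theorem}\label{thm-dich}
Let $X$ be a complete CAT$(-1)$ space and let $T_1,\dots,T_N:X\to X$ have property $(P_2)$. For every $x_0\in X$ exactly one of the following holds.
\begin{itemize}
\item[(i)] $\displaystyle\lim_{n\to\infty}d(x_n,x_{n+1})=\mu(S)=\tau(S)\le\mu(T_1)+\dots+\mu(T_N)$.
\item[(ii)] $\sum_nd(x_n,x_{n+2})<\infty$, and $(x_{2n})$ and $(x_{2n+1})$ converge to distinct points $u$ and $v$ with $Su=v$ and $Sv=u$.
\end{itemize}
In case (ii), the midpoint of $u$ and $v$ is a fixed point of $S$.
\end{theorem}

\begin{proof}
We always have $\tau(S)\le\mu(S)\le\rho_1$. So, by Lemma \ref{lem-growth}, (i) is equivalent to $\rho_1=\tau(S)$. This equality is clear if $\rho_1=0$. If $\rho_2>0$, the preceding proof gives $2\rho_1=\rho_2=2\tau(S)$.

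It remains to consider the case $\rho_2=0<\rho_1$. Let $\mathbf z_n:=(x_n,x_{n+1},x_{n+2})$ and $R:=\max\{1,2r_1(0)\}$. By Theorem \ref{thm-three},
\[\ex\mathbf z_n\le65N(R/\rho_1)^2\left(\per\mathbf z_n-\per\mathbf z_{n+1}\right),\]
so $\sum_n\ex\mathbf z_n<\infty$. For large $n$ the longest side of $\mathbf z_n$ is $r_1(n)$, and then
\[r_2(n)=\ex\mathbf z_n+r_1(n)-r_1(n+1).\]
Hence $\sum_nr_2(n)<\infty$, and $(x_{2n})$ and $(x_{2n+1})$ converge. Their limits are at distance $\rho_1$ and are interchanged by $S$.

In case (ii), the image under $S$ of the midpoint is within $d(u,v)/2$ of both $u$ and $v$, so the midpoint is fixed. Then $\mu(S)=0<\rho_1$, and (i) fails.
\end{proof}

Whether (ii) can occur depends on how geodesics branch. A \emph{slide} replaces an ordered pair $(\gamma(s),\gamma(t))$ by $(\gamma(s+a),\gamma(t+a))$, where $\gamma$ is a unit speed geodesic defined on a compact interval containing these four parameters. We say that $X$ \emph{admits a reversal} if some pair $(u,v)$ with $u\ne v$ can be turned into $(v,u)$ by finitely many slides. A tripod admits a reversal: slide a segment from the first leg to the second, then to the third, and then back to the first. The same movement takes place in each factor of the first example in \cite{LP}.

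\begin{theorem}\label{thm-char}
For a complete CAT$(-1)$ space $X$ the following are equivalent.
\begin{itemize}
\item[(a)] $X$ admits no reversal.
\item[(b)] Alternative (i) of Theorem \ref{thm-dich} holds for every finite composition of mappings with property $(P_2)$ and every starting point.
\item[(c)] Every finite composition of asymptotically regular firmly nonexpansive self-mappings of $X$ is asymptotically regular.
\end{itemize}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Suppose that $S$ interchanges two distinct points. Then each $T_i$ preserves the distance between the two points to which it is applied. So it suffices to show that $(Tx,Ty)$ arises from $(x,y)$ by a slide whenever $T$ has property $(P_2)$ and $d(Tx,Ty)=d(x,y)=:\ell>0$.

In this situation $\omega(x,y;Tx,Ty)=0$, and \eqref{omega} gives $d(x,Tx)=d(y,Ty)=:a$. By Lemma \ref{lem-thin}, both $g(x,y,Ty)$ and $g(y,x,Tx)$ have absolute value $a\ell$. By \eqref{gsum}, their sum is zero. After interchanging $x$ and $y$ if necessary, $g(x,y,Ty)=a\ell$, which means that $d(x,Ty)=\ell+a$. Thus the geodesic $\gamma$ from $x$ to $Ty$ satisfies
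\begin{equation}\label{slide}
x=\gamma(0),\quad y=\gamma(\ell),\quad Tx=\gamma(a),\quad Ty=\gamma(\ell+a).
\end{equation}

(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). Given a slide by $a$ along $\gamma$, let $f(\gamma(s)):=-as$, and let $f:=\infty$ off the image of $\gamma$. The resolvent of $f$ maps $\gamma(s)$ to $\gamma(s+a)$ whenever both are defined. It fixes a minimizer of $f$, so it is asymptotically regular. A reversal would therefore give a composition of such resolvents that interchanges two distinct points.
\end{proof}

\begin{corollary}\label{cor-man}
Statements (b) and (c) of Theorem \ref{thm-char} hold on every Hadamard manifold of sectional curvature at most $-1$ and in the Hilbert ball.
\end{corollary}

\begin{proof}
In these spaces two distinct points lie on exactly one complete geodesic line. A slide preserves this line and the orientation given to it by the ordered pair.
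\end{proof}

\begin{corollary}
In a complete CAT$(-1)$ space, every finite composition of metric projections onto nonempty closed convex sets is asymptotically regular.
\end{corollary}

\begin{proof}
If the mapping $T$ in \eqref{slide} is a projection, then $Tx$ is a fixed point of $T$. Applying \eqref{P1} to $y$ and $p=Tx$ gives $\ell^2+a^2\le(\ell-a)^2$, so $a=0$. Hence the composition cannot interchange two distinct points, and Theorem \ref{thm-dich}(i) applies with all $\mu(T_i)=0$.
\end{proof}

\begin{remark}
Let $X$ be a proper CAT$(-1)$ space and suppose that $S$ has a fixed point. In case (i) of Theorem \ref{thm-dich}, the bounded sequence $(x_n)$ has a cluster point $p$, which is fixed by $S$. Since $d(x_n,p)$ is nonincreasing, $x_n\to p$. Thus in both cases the midpoints of $x_n$ and $x_{n+1}$ converge to a fixed point of $S$.
\end{remark}

\section{Rate of asymptotic regularity}\label{sec-rate}

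We now make the doubling argument quantitative. By Lemma \ref{lem-chain}(ii), it only has to be carried out until the distances reach a size that does not depend on $\eps$.

\begin{theorem}\label{thm-rate}
Let $X$ be a CAT$(-1)$ space and let $T_1,\dots,T_N:X\to X$ have property $(P_2)$. Let $b\ge1$ and $0<\eps\le b$, and suppose that
\begin{equation}\label{hyp}
\forall k\in\N\ \left(d(x_0,x_k)\le\frac{\eps k}{16}+b\sqrt k\right).
\end{equation}
Then
\[\forall n\ge\Phi(\eps,b,N)\ \left(d(x_n,x_{n+2})\le\eps\right),\]
where
\[\Phi(\eps,b,N):=\left\lceil2^{28}\,N\,\frac{b^2}{\eps^2}\,\log_2\frac{128b}{\eps}\right\rceil .\]
\end{theorem}

\begin{proof}
For an integer $J\ge4$ put $K:=2^J$, $s:=16b/K$ and
\[I_J:=\{n\in\N: s<r_1(n)\le2s,\ r_2(n)>\eps\}.\]
Each $I_J$ is an interval of integers. Since $r_2(n)\le2r_1(n)$ and $r_1(0)\le2b$, every $n$ with $r_2(n)>\eps$ belongs to some $I_J$ for which
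\begin{equation}\label{range}
\eps<4s,\qquad\text{that is,}\qquad K<64b/\eps .
\end{equation}
Fix such a $J$, and put
\[W:=300NK^2,\qquad V(n):=\sum_{j=0}^J2^{-j}r_{2^j}(n).\]
We show that
\begin{equation}\label{drop}
n,\,n+W\in I_J\quad\Longrightarrow\quad V(n)-V(n+W)>\frac{\eps}{120}.
\end{equation}
Suppose that \eqref{drop} fails for some $n$. For $0\le j\le J$ let
\[\alpha_j:=2^{-j}r_{2^j}(n),\qquad\beta_j:=2^{-j}r_{2^j}(n+W),\qquad\eta_j:=\alpha_j-\beta_j\ge0 .\]
With $h:=r_1(n)\in(s,2s]$ and $\eta:=\sum_j\eta_j$, we then have $\eta\le\eps/120<h/30$.

\medskip\noindent\emph{Step 1. For every $0\le j<J$, at least one of the following holds:}
\[\text{(A)}\quad\beta_{j+1}\ge\beta_j-\eta_j-2\eta_{j+1},\qquad\qquad\text{(B)}\quad\beta_{j+1}\le2\eta .\]
Let $k:=2^j$, $M:=260NK^2$ and $\mathbf z_m:=(x_m,x_{m+k},x_{m+2k})$. For $n\le m<n+M$, the sides of $\mathbf z_m$ are at most $R:=2Ks=32b$, and $d(x_m,Sx_m)/R\ge1/(2K)$. So Theorem \ref{thm-three} gives
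\[\ex\mathbf z_m\le M\left(\per\mathbf z_m-\per\mathbf z_{m+1}\right).\]
Average over these $M$ values of $m$. Since $M+k\le W$, for one of them
\[\ex\mathbf z_m\le\per\mathbf z_n-\per\mathbf z_{n+M}\le2k(\eta_j+\eta_{j+1}).\]
The longest side of $\mathbf z_m$ is $r_{2k}(m)$ or $r_k(m)$. In the first case,
\[\ex\mathbf z_m=r_k(m)+r_k(m+k)-r_{2k}(m)\ge2k(\beta_j-\alpha_{j+1}),\]
which gives (A). In the second case,
\[\ex\mathbf z_m=r_{2k}(m)+r_k(m+k)-r_k(m)\ge2k\beta_{j+1}-k\eta_j,\]
which gives (B).

\medskip\noindent\emph{Step 2. We have $\beta_J\ge0.9h$.}
Since $\beta_0=h-\eta_0$, if (A) holds for all indices below $j$, then
\begin{equation}\label{beta}
\beta_j\ge h-3\eta\ge0.9h .
\end{equation}
So it is enough to exclude (B) successively for $j=0,\dots,J-1$. For $j=0$ we have $\beta_1>\eps/2>2\eta$, because $n+W\in I_J$. Let $j\ge1$ and $l:=2^{j-1}$. By \eqref{beta}, Lemma \ref{lem-chain}(i) applies to $y_i:=x_{n+il}$, $0\le i\le4$, with $A=lh$ and $B=1.8lh$. It gives $4l\alpha_{j+1}\ge1.24\,lh$. Hence $\beta_{j+1}\ge0.31h-\eta>2\eta$.

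\medskip\noindent\emph{Step 3. The contradiction.}
Apply Lemma \ref{lem-chain}(ii) to $y_i:=x_{n+iK/2}$, $0\le i\le2K$. Since $K^2\le W$, Step 2 allows us to take $A=Kh/2$ and $B=0.9Kh$. As $Kh>16b$, we have $B-A-3>6.4b-3>3b$. Thus $r_{K^2}(n)>6bK$. However, by \eqref{hyp} and \eqref{range},
\[r_{K^2}(n)\le r_{K^2}(0)\le\frac{\eps K^2}{16}+bK<5bK .\]
This proves \eqref{drop}.

\medskip
On $I_J$ we have $0\le V\le2s(J+1)$, and $s(J+1)/\eps>1$ by \eqref{range}. Therefore \eqref{drop} implies
\[|I_J|\le W\left\lceil\frac{240s(J+1)}\eps\right\rceil\le\frac{241\,Ws(J+1)}\eps\le2^{21}N\,\frac b\eps\,2^J(J+1).\]
For the indices $J$ that satisfy \eqref{range}, the sum of the numbers $2^J$ is at most $128b/\eps$, and $J+1\le\log_2(128b/\eps)$. Hence $r_2(n)>\eps$ for at most $\Phi(\eps,b,N)$ values of $n$. Since $r_2$ is nonincreasing, the theorem follows.
\end{proof}

\begin{corollary}\label{cor-rate}
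Let $X$ be a CAT$(-1)$ space, let $T_1,\dots,T_N:X\to X$ have property $(P_2)$, and let $D\ge1$ and $0<\eps\le D$.
\begin{itemize}
\item[(i)] If $S$ has a fixed point within distance $D$ of $x_0$, then
\[\forall n\ge\Phi(\eps,2D,N)\ \left(d(x_n,x_{n+2})\le\eps\right).\]
\item[(ii)] If for each $i$ there is a point $q_i$ with $d(x_0,q_i)\le D$ and $d(q_i,T_iq_i)\le\eps/(16N)$, then
\[\forall n\ge\Phi(\eps,2D\sqrt N,N)\ \left(d(x_n,x_{n+2})\le\eps\right).\]
\end{itemize}
\end{corollary}

\begin{proof}
In (i), $d(x_0,x_k)\le2D$ for all $k$. In (ii), Lemma \ref{lem-growth} with $\delta=\eps/16$ gives \eqref{hyp}.
\end{proof}

\begin{remark}
Summable errors can be handled by the restarting argument of \cite{KLN}. Let $X$ and $T_1,\dots,T_N$ be as above, and suppose that $d(x_0,x_k)\le b\sqrt k$ for all $k$, where $b\ge1$. Let $y_0=x_0$ and $d(y_{n+1},Sy_n)\le\gamma_n$, where $\sum_n\gamma_n\le B$. Given $0<\eps\le b$, choose $m$ with $\sum_{n\ge m}\gamma_n\le\eps/3$. Since $d(y_m,x_m)\le B$, we have $d(y_m,S^ky_m)\le(b+2B)\sqrt k$. Also $d(y_{m+k},S^ky_m)\le\eps/3$ for all $k$. Hence $d(y_n,y_{n+2})\le\eps$ for all $n\ge m+\Phi(\eps/3,b+2B,N)$.
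\end{remark}

The next example shows that for $b=2$ the dependence of $\Phi$ on $N$ and $\eps$ is optimal up to the logarithm.

\begin{example}
Fix $o\in\Hy^2$ and write $|y|:=d(o,y)$. Let $0<\eps\le1/6$ and $\theta:=3\eps/N$. Let $Z$ be the Killing field of the rotation about $o$ with angular speed $\theta$. If $y\ne o$ and $x=\exp_yZ(y)$, then the triangle $o,y,x$ has a right angle at $y$. Denoting its angle at $o$ by $\psi$, we have
\[\cosh|x|=\cosh|y|\,\cosh(\theta\sinh|y|),\qquad\tan\psi=\frac{\tanh(\theta\sinh|y|)}{\sinh|y|}.\]
So $y\mapsto\exp_yZ(y)$ is a bijection of $\Hy^2$. Let $T$ be its inverse, which fixes $o$. The convex function $t\mapsto d(\exp_ytZ(y),\exp_ztZ(z))^2$ has derivative zero at $t=0$, because rotations are isometries. Hence $T$ is firmly nonexpansive.

Let $T_1=\dots=T_N=T$ and $|x_0|=1$. In the closed unit ball, $T$ decreases $\log\cosh|x|$ by at most $\theta^2$, and it turns $x\neq o$ about $o$, always in the same direction, by an angle in $[\theta/2,\theta]$. Since $\log\cosh1-\log\cosh\frac12>\frac14$, the distance from $o$ remains at least $1/2$ during the first $\lfloor1/(4\theta^2)\rfloor$ applications of $T$. Consequently,
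\[d(x_n,x_{n+2})\ge\sin\frac{3\eps}2>\eps\qquad\text{whenever}\qquad n+2\le\frac N{36\eps^2}.\]
\end{example}

\begin{remark}
The bound in Corollary \ref{cor-rate}(ii) is better than any bound that is valid in Hilbert spaces. On $\ell^2$, with basis $e_0,e_1,\dots$, let $T_1$ be the average of the identity and the right shift. Let $T_2$ be the projection onto $\{x:\langle x,e_0\rangle=1\}$, and let $x_0=0$. Each of the two mappings has a fixed point within distance $1$ of $x_0$. The steps $x_{n+2}-x_{n+1}=\frac12T_1^ne_1$ have nonnegative coordinates and norm $2^{-n-1}\binom{2n}n^{1/2}$, which has order $n^{-1/4}$. So order $\eps^{-4}$ iterations are needed to reach $\|x_n-x_{n+2}\|\le\eps$.
\end{remark}

\section{Symmetric spaces}\label{sec-sym}

Statement (c) of Theorem \ref{thm-char} holds on $\Hy^2$ and on $\R$, but we shall see that it fails on their product. A large ideal triangle in $\Hy^2$ allows a reversal with an exponentially small error. We use the factor $\R$ to lengthen the slides along the orbit, so that the errors become summable. The mappings are resolvents of monotone vector fields (compare \cite{LLM}), and we verify their properties directly.

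\begin{theorem}\label{thm-counter}
Let $X$ be a finite-dimensional Hadamard manifold containing a totally geodesic copy of $\Hy^2\times\R$. Then there are asymptotically regular firmly nonexpansive mappings $T_1,T_2,T_3:X\to X$ such that $T_3\circ T_2\circ T_1$ is not asymptotically regular.
\end{theorem}

\begin{proof}
\emph{The ideal triangle.} In the upper half-plane let $\gamma_0(u):=ie^u$ and $\gamma_{j+1}:=1-1/\gamma_j$. The map $\zeta\mapsto1-1/\zeta$ is an isometry of order three. So $\gamma_{j+3}=\gamma_j$, and $G(u,s):=d(\gamma_j(u),\gamma_{j+1}(s))$ does not depend on $j$. From $\gamma_1(s)=1+ie^{-s}$ we compute
\[\cosh G=\cosh(u+s)+\tfrac12e^{s-u}.\]
Let $u+s\ge1$. Convexity of $\cosh$, and differentiation in $s$, give
\[0\le G-(u+s)\le\frac{e^{s-u}}{2\sinh(u+s)}\le2e^{-2u},\qquad
\partial_sG=\left(1-\frac{e^{-2u}}{\sinh^2G}\right)^{1/2}.\]
Hence $F:=\partial_s(\frac12G^2)$ satisfies $0\le G-F\le e^{-2u}$, and
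\begin{equation}\label{F}
|F(u,s)-u-s|\le2e^{-2u}\qquad(u+s\ge1).
\end{equation}

\emph{The mappings.} The maps $\iota_j(s,h):=(\gamma_j(s),h)$ embed $\R^2$ isometrically in $X$. On the closed convex set $\Omega:=\{(s,h):h\ge1,\ s\le\sqrt h\}$ define
\[A(s,h):=\left(-4\log h,\ \frac{4s}h-\frac8{\sqrt h}\right).\]
The symmetric part of the Jacobian of $A$ is diagonal, with entries $0$ and $4(\sqrt h-s)/h^2$. So $A$ is monotone on $\Omega$. Fix $j$. For $x\in X$, the function $f_x(z):=\frac12d(x,\iota_jz)^2$ is smooth and strongly convex on $\R^2$. Thus $\nabla f_x+A$ is continuous and strongly monotone on $\Omega$, and (see \cite{KS}) there is a unique $z\in\Omega$ with
\begin{equation}\label{VI}
\langle\nabla f_x(z)+A(z),z'-z\rangle\ge0\qquad\text{for all }z'\in\Omega .
\end{equation}
Put $T_jx:=\iota_jz$.

If $z,z'$ correspond to $x,x'$, then adding the two inequalities \eqref{VI} gives
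\[\langle\nabla f_x(z),z'-z\rangle+\langle\nabla f_{x'}(z'),z-z'\rangle\ge\langle A(z)-A(z'),z-z'\rangle\ge0 .\]
By the first variation formula, the left-hand side is the derivative at $t=0$ of
\[t\mapsto\tfrac12d\left((1-t)T_jx+tx,\,(1-t)T_jx'+tx'\right)^2 .\]
This function is convex, hence nondecreasing on $[0,1]$. So $T_j$ is firmly nonexpansive.

For $h>1$, the vector $\nu:=(1,-1/(2\sqrt h))$ is an outer normal to $\Omega$ at $z:=(\sqrt h,h)$. Let
\[w:=z+A(z)+(4\log h)\,\nu=z-\left(0,\frac{4+2\log h}{\sqrt h}\right).\]
For $x=\iota_jw$ we have $\nabla f_x(z)+A(z)=-(4\log h)\nu$, so $T_j\iota_jw=\iota_jz$. Letting $h\to\infty$ shows that $\mu(T_j)=0$. Since \eqref{RS} holds for a single firmly nonexpansive self-mapping of a CAT$(0)$ space \cite{ALL}, $T_j$ is asymptotically regular.

\emph{The orbit.} Let $h_0$ be large and $u_0:=2\log h_0+1$. We construct points $(u_m,h_m)$ such that $T_{m+1}\iota_m(u_m,h_m)=\iota_{m+1}(u_{m+1},h_{m+1})$, the sequence $(h_m)$ increases, and $\xi_m:=u_m-2\log h_m$ satisfies
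\begin{equation}\label{osc}
|(-1)^m\xi_m-1|\le\tfrac14 .
\end{equation}
Below, the implied constants and the required size of $h_0$ do not depend on $m$.

Suppose that the construction has been carried out up to the index $m$. For $x=\iota_m(u_m,h_m)$ and $j=m+1$, the components of $\nabla f_x+A$ at $(s,h)$ are
\[F(u_m,s)-4\log h\qquad\text{and}\qquad h-h_m+\frac{4s}h-\frac8{\sqrt h}.\]
Consider the rectangle $|s-2\log h_m|\le3$, $h_m\le h\le h_m+1$. For large $h_0$ it lies in $\Omega\cap\{s\ge0\}$. On it, by \eqref{F}, the first component equals $\xi_m+(s-2\log h_m)+O(1/h_m)$, so it has opposite signs on the two sides $s=2\log h_m\pm3$. The second component is negative for $h=h_m$ and positive for $h=h_m+1$. By the Poincar\'e--Miranda theorem, both vanish at some point $(u_{m+1},h_{m+1})$ of the rectangle. This point is the solution of \eqref{VI}, and
\begin{equation}\label{height}
h_{m+1}-h_m=\frac8{\sqrt{h_{m+1}}}-\frac{4u_{m+1}}{h_{m+1}}\ge\frac4{\sqrt{h_{m+1}}}.
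\end{equation}
By \eqref{F}, \eqref{height} and $u_{m+1}=O(\log h_{m+1})$,
\begin{equation}\label{xi}
\xi_m+\xi_{m+1}=2\log\frac{h_{m+1}}{h_m}+O(h_m^{-4})=16h_{m+1}^{-3/2}+O(h_{m+1}^{-7/4}).
\end{equation}
The same relations hold at all earlier indices. The terms $16h_{l+1}^{-3/2}$ decrease with $l$, and \eqref{height} gives
\[\sum_{l=0}^mh_{l+1}^{-7/4}\le\frac14\sum_{l=0}^m(h_{l+1}-h_l)h_{l+1}^{-5/4}\le\frac14\int_{h_0}^\infty h^{-5/4}\,dh=h_0^{-1/4}.\]
So the alternating sum of the relations \eqref{xi} yields
\[|(-1)^{m+1}\xi_{m+1}-1|\le16h_0^{-3/2}+O(h_0^{-1/4}).\]
For large $h_0$ this is at most $1/4$, which completes the induction.

The points $x_n:=\iota_0(u_{3n},h_{3n})$ form an orbit of $T_3\circ T_2\circ T_1$. For odd $n$, \eqref{osc} gives
\[d(x_n,x_{n+1})\ge u_{3n+3}-u_{3n}\ge\xi_{3n+3}-\xi_{3n}\ge\tfrac32 .\qedhere\]
\end{proof}

\begin{corollary}\label{cor-sym}
For a finite-dimensional symmetric Hadamard manifold $X$ the following are equivalent.
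\begin{itemize}
\item[(a)] $X$ is Euclidean or has rank one.
\item[(b)] Equality \eqref{RS} holds for every finite composition of mappings with property $(P_2)$ and every starting point.
\item[(c)] Every finite composition of asymptotically regular firmly nonexpansive self-mappings of $X$ is asymptotically regular.
\item[(d)] Statement (c) holds for compositions of three mappings.
\end{itemize}
\end{corollary}

\begin{proof}
In a Euclidean space (b) is classical \cite{BBR}. A non-Euclidean space of rank one has curvature at most $-1$ after rescaling, so Corollary \ref{cor-man} applies. Thus (a) implies (b).

Assume (b), and let every $T_i$ be asymptotically regular. By Theorem \ref{thm-square}, $r_2(n)\to0$. Let $m_n$ be the midpoint of $x_n$ and $x_{n+1}$. Then $d(m_n,m_{n+1})\le r_2(n)/2$, while \eqref{CN} and nonexpansivity give
\[d(Sm_n,m_{n+1})^2\le\tfrac14\left(r_1(n)^2-r_1(n+1)^2\right)\to0 .\]
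Hence $\mu(S)=0$, and (c) follows. Clearly (c) implies (d).

Suppose that (a) fails. We use the standard structure theory of symmetric spaces \cite{Hel}. Write $X=\R^l\times X'$, where $X'$ is nontrivial and of noncompact type. Let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be a Cartan decomposition for $X'$, with involution $\vartheta$, and let $\mathfrak a\subseteq\mathfrak p$ be maximal abelian. Choose a restricted root $\alpha$ and $0\ne E\in\mathfrak g_\alpha$. The vectors $[E,\vartheta E]$ and $E-\vartheta E$ span the tangent space of a totally geodesic plane of constant negative curvature. If $l>0$, take the product of this plane with a line in $\R^l$. If $l=0$, then $\dim\mathfrak a\ge2$, and a nonzero element of $\ker\alpha$ commutes with both vectors and is orthogonal to them. In either case, after rescaling, $X$ contains a totally geodesic $\Hy^2\times\R$. By Theorem \ref{thm-counter}, (d) fails.
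\end{proof}

In particular, (c) fails on the positive definite $n\times n$ matrices with the affine-invariant metric, for every $n\ge2$.

\begin{remark}
Even on $\Hy^2$, where Corollary \ref{cor-man} applies, the hypothesis of Corollary \ref{cor-rate}(i) gives no rate for $d(x_n,x_{n+1})\to0$ that depends only on $\eps$, $D$ and $N$. For large $\lambda$, let $T_j$ be the resolvent of the function that equals $-2\lambda s$ at $\gamma_j(s)$ and $\infty$ off $\gamma_j$. By \eqref{F}, for $|\xi|\le2$,
\[T_{j+1}\gamma_j(\lambda+\xi)=\gamma_{j+1}\left(\lambda-\xi+O(e^{-2\lambda})\right).\]
By the intermediate value theorem, $S=T_3\circ T_2\circ T_1$ has a fixed point in $\gamma_0([\lambda-1,\lambda+1])$. Nevertheless, the orbit of $x_0=\gamma_0(\lambda+1)$ satisfies $d(x_n,x_{n+1})\ge1$ for all $n\le ce^{2\lambda}$, with an absolute constant $c>0$.
\end{remark}

\end{document}
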